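# Eliminating Rare Species from the Linear Noise Approximation: Rate-Independent Error Bounds for Complex-Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured $\mathbb H_2$ balancing of the Linear Noise Approximation (LNA) is a heuristic which discards states of small variance without checking that they are fast. At a complex-balanced steady state it eliminates the rarest species. We ask how much accuracy this loses against the best linear model of the same order, when the whole state is observed. For complex-balanced mass-action networks without conservation laws, we show that the mean square error exceeds the optimum by at most a factor independent of the rate constants. For open monomolecular conversion networks with $n$ species, we show that the factor is $O(\log n)$ for every topology and all rates, and that this order is attained by a family of unbranched pathways. The bounds hold uniformly in time and require no time-scale separation. A gene expression example shows that a Metzler drift matrix alone does not bound the error in terms of the discarded variance.

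## I. Introduction - Rare Species

Many species in a biochemical network are rare, and modellers routinely remove them. Near a steady state, the fluctuations $\eta$ of the concentrations are described by the *Linear Noise Approximation* (LNA)
$$\dot\eta=A\eta+B\dot w,\qquad \eta(0)=0,\tag{1}$$
where the Wiener process $w$ has one component per reaction. Split $\eta$ into $k\ge1$ retained species $\eta_1$ and $d=n-k\ge1$ eliminated species $\eta_2$. Singular perturbation gives the *slow-scale LNA* [17]
$$\dot\xi=A_r\xi+B_r\dot w,\qquad \xi(0)=0,\tag{2}$$
with $A_r=A_{11}-A_{12}A_{22}^{-1}A_{21}$ and $B_r=B_1-A_{12}A_{22}^{-1}B_2$.

This model is usually justified by a small parameter $\varepsilon$. Sootla and Anderson [15] give an $O(\varepsilon)$ mean square estimate on finite time intervals. Herath and Del Vecchio [4] obtain $O(\varepsilon)$ estimates for the first two moments of a related reduction. Eilertsen and Stroberg [3] use the singular limit of the LNA to study when the master equation of a first-order network can be reduced. Limit theorems under scalings of abundances and rates are found in [6]. Pathwise estimates without an explicit small parameter exist for conditional-expectation closures [9], with constants that depend on the dynamics and on the time horizon.

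Control theory offers bounds in terms of Gramians. Balanced singular perturbation has an $\mathbb H_\infty$ bound [10], with structured versions of balancing developed in [14], [15]. Its $\mathbb H_2$ bounds weight the discarded Hankel singular values by system-dependent matrices [13]. Closest to our setting, [12] bounds the error of Kron reduction of deterministic open monomolecular networks using a pair of diagonal generalised Gramians.

In [15] a simpler procedure, called $\mathbb H_2$ *balancing*, is also proposed. It computes only a structured controllability Gramian and applies singular perturbation to the directions with the smallest eigenvalues. No error bound was obtained for it. It did poorly on a gene expression model, yet it was the best method tested on a glycolysis model. At a complex-balanced steady state this procedure eliminates the rarest species, whatever their speed. This suggests a question: *how much worse is deleting the rarest species than using the best model of the same order, whose states need have no physical meaning?*

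*Contributions.* We consider mass-action networks without conservation laws, linearised at a complex-balanced steady state. Let $m$ be the total steady-state concentration of the eliminated species. We prove that the mean square error of (2) is at most $m$ times a constant depending only on the reaction scheme. For open monomolecular conversion networks we prove the bound $256\,m\ln n$, together with a refinement that does not involve the number of retained species when the cycles are short.

If the rarest species are eliminated, no model of order $k$ approximates the whole state with error below $m$. Elimination is therefore optimal up to these factors, and we show that the logarithm is necessary. To our knowledge these are the first mean square bounds for (2) whose constants are uniform in the rate constants. The main tool is an entrywise bound for observability Gramians of compartmental systems. It also gives a bound with a sharp constant for the mean response.

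***Organisation.*** Section II describes the setting. Section III treats general complex-balanced networks, and Section IV proves the logarithmic bound. Section V compares elimination with unstructured models. Section VI gives two examples that delimit the results. Two technical lemmas are proved in the appendices.

***Notation.*** $A^*$ is the conjugate transpose, $e_j$ is the $j$th unit vector and $\mathbf 1$ is the vector of ones. The order $\ge$ is entrywise, and $\succeq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_1$ for the $\ell^1$ norm. A hat denotes the Laplace transform, and $\|G\|_{\mathbb H_2}^2=\frac1{2\pi}\int_{\mathbb R}\operatorname{trace}(GG^*)(i\omega)\,d\omega$. The volume is set to one, since it only rescales all variances.

## II. Preliminaries

### A. The LNA at a Complex-Balanced Steady State

Consider mass-action reactions $y_\alpha\to y'_\alpha$ between complexes in $\mathbb N^n$. Let $x$ be a positive steady state with fluxes $f_\alpha>0$, and let $X=\operatorname{diag}(x)$. The stoichiometric matrix $S$ has columns $y'_\alpha-y_\alpha$. In (1) we then have
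$$A=-MX^{-1},\qquad M=\sum_\alpha f_\alpha(y_\alpha-y'_\alpha)y_\alpha^*,\qquad B=S\operatorname{diag}(\sqrt f).$$

**Definition 1.** The steady state is *complex balanced* if the total flux into each complex equals the total flux out of it.

Except in Section VI-B, we assume that $x$ is complex balanced and that $\operatorname{rank}S=n$. Put
$$\Pi=\begin{pmatrix}I&-A_{12}A_{22}^{-1}\end{pmatrix}=\begin{pmatrix}I&-M_{12}M_{22}^{-1}\end{pmatrix},$$
so that $B_r=\Pi B$. The next fact is the linearised form of classical results [1], [5].

**Proposition 1.** *We have $M+M^*=BB^*\succ0$. The systems (1) and (2) are stable, with controllability Gramians $X$ and its retained block $X_1$.*

*Proof:* Expanding gives $M+M^*-BB^*=\sum_\alpha f_\alpha(y_\alpha y_\alpha^*-y'_\alpha y_\alpha'^*)$, which vanishes by complex balance. This is the Lyapunov equation $AX+XA^*+BB^*=0$. The Schur complement $M_r=\Pi M\Pi^*$ satisfies $A_r=-M_rX_1^{-1}$ and $M_r+M_r^*=B_rB_r^*\succ0$. ∎

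Every solution of $AP+PA^*+BB^*\preceq0$ satisfies $P\succeq X$. Hence the trace minimisation in [15], with the inequality taken non-strict, returns $X$. The balancing transformation can then be chosen as a permutation, and $\mathbb H_2$ balancing eliminates the rarest species in the block being reduced.

We allow an arbitrary set $\mathcal J$ of eliminated species and write $m=\sum_{j\in\mathcal J}x_j$. Let $C=\begin{pmatrix}I_k&0\end{pmatrix}$, $X_0=\operatorname{diag}(X_1,0)$, $\Delta=X-X_0$ and
$$Z(s)=(sX+M)^{-1},\qquad Z_0(s)=(sX_0+M)^{-1}.$$
Both inverses exist for $\operatorname{Re}s\ge0$. Block inversion and the resolvent identity give
$$(sI-A)^{-1}=XZ,\qquad (sI-A_r)^{-1}\Pi=CXZ_0,\tag{3}$$
$$Z_0-Z=sZ_0\Delta Z=sZ\Delta Z_0.\tag{4}$$
By the Itô isometry, the error of interest is
$$\mathcal E:=\sup_{t\ge0}\mathbb E\|\eta_1(t)-\xi(t)\|^2=\|CX(Z-Z_0)B\|_{\mathbb H_2}^2.\tag{5}$$

### B. Conversion Networks

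**Definition 2.** An *open conversion network* has only reactions of the forms $\emptyset\to S_a$, $S_a\to S_b$ and $S_a\to\emptyset$, and each species lies on a directed walk from $\emptyset$ to $\emptyset$.

**Definition 3.** A matrix $F$ is *compartmental* if it is Hurwitz, its off-diagonal entries are nonnegative, and $\mathbf 1^*F\le0$.

For any rate constants, an open conversion network has $\operatorname{rank}S=n$, a compartmental drift matrix and a unique positive steady state. This steady state is complex balanced and satisfies $Ax\le0$. Since $-A_{22}^{-1}\ge0$ and $\mathbf 1^*A\le0$, the matrix $\Pi$ is nonnegative with column sums at most one, and $A_r$ is compartmental.

**Definition 4.** The *cycle parameter* $\ell$ equals $2$ if $x$ is detailed balanced, that is, if $M=M^*$. Otherwise it is the larger of $2$ and the length of the longest simple directed cycle which avoids $\emptyset$.

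Thus $\ell\le n$. Moreover $\ell=2$ for acyclic networks, and for trees whose steps may be reversible.

## III. Elimination in Complex-Balanced Networks

Our first result says that rarity alone justifies singular perturbation.

**Theorem 1.** *For every reaction scheme with $\operatorname{rank}S=n$ there is a constant $\kappa$ such that*
$$\mathcal E\le\kappa m$$
*for all sets $\mathcal J$ and all rate constants for which $x$ is a complex-balanced steady state.*

Speeding up the eliminated species by a factor $1/\varepsilon$ at fixed fluxes multiplies $m$ by $\varepsilon$, so in that regime we obtain an $O(\varepsilon)$ estimate valid for all time. The proof adapts Stewart's compactness argument for scaled projections [16]; see [2] for complex diagonal weights.

*Proof:* By (4), the transfer function in (5) equals $-(sCXZ_0)(\Delta ZB)$. Proposition 1 gives $\|\Delta ZB\|^2_{\mathbb H_2}=m$. It therefore suffices to bound $\|sCXZ_0\|$ for $s=i\omega$, $\omega>0$, independently of the rates.

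The fluxes form a circulation on the graph of complexes. They are thus a sum of simple directed cycles $\gamma$ with weights $\phi_\gamma>0$. There are finitely many choices of $\mathcal J$ and of the set of cycles used, so we may fix both. Let $Y_\gamma$ list the complexes of $\gamma$ as columns, and let $P_\gamma$ be the cyclic shift. Then $M=\sum_\gamma\phi_\gamma Y_\gamma(I-P_\gamma)Y_\gamma^*$.

Write $I-P_\gamma=E_\gamma L_\gamma E_\gamma^*$, where the columns of $E_\gamma$ form a real orthonormal basis of $\mathbf 1^\perp$. The matrix $L_\gamma$ has positive definite symmetric part. We obtain
$$sX_0+M=\sum_b a_bU_bL_bU_b^*=:UWU^*,\qquad W=\operatorname{diag}(a_bL_b).$$
Here $(a_b,U_b,L_b)$ is $(\omega x_b,e_b,i)$ for a retained species $b$, and $(\phi_\gamma,Y_\gamma E_\gamma,L_\gamma)$ for a cycle $b=\gamma$. Only the positive scalars $a_b$ vary. Choose a small $\theta>0$ such that every $e^{-i\theta}L_b$, and hence every $e^{i\theta}L_b^{-1}$, has positive definite Hermitian part.

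The matrix $sCXZ_0$ consists of rows of $WU^*(UWU^*)^{-1}$. Suppose that the latter is unbounded. Then there are unit vectors $v^\nu=W^\nu U^*z^\nu$ with $Uv^\nu\to0$. Along a subsequence, $v^\nu\to v\neq0$ with $Uv=0$. Therefore
$$0=e^{i\theta}v^*U^*z^\nu=\sum_{b:\,v_b\ne0}(a_b^\nu)^{-1}e^{i\theta}v_b^*L_b^{-1}v_b^\nu .$$
For large $\nu$ every term has positive real part, which is a contradiction. ∎

## IV. A Logarithmic Bound for Conversion Networks

### A. The Error in the Fluctuations

The compactness argument gives no control on the growth of $\kappa$ with the network. Our main result supplies this control for conversion networks.

**Theorem 2.** *For every open conversion network, all rate constants and every set $\mathcal J$,*
$$\mathcal E\le64\sum_{j\in\mathcal J}x_j\ln\frac{\ell^3m}{x_j}\le64\,m\ln(\ell^3d)\le256\,m\ln n.\tag{6}$$

The rates may span arbitrarily many orders of magnitude, so we must show that only logarithmically many frequency octaves contribute in effect. We need three lemmas. The first splits the error among the eliminated species. For $j\in\mathcal J$ let
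$$p_j(t)=Ce^{At}e_j,\qquad q_j(t)=e^{A_rt}\Pi e_j .$$
These describe one molecule released as $S_j$, in the full and the reduced model respectively.

**Lemma 1.** *We have $\mathcal E=2\sum_{j\in\mathcal J}x_jI_j$, where $I_j=\int_0^\infty q_j^*\dot p_j\,dt$.*

*Proof:* For $s=i\omega$, Proposition 1 gives
$$BB^*=Z^{-1}+Z^{-*}=Z_0^{-1}+Z_0^{-*}=Z^{-1}+Z_0^{-*}-s\Delta .$$
Substituting these expressions in the four terms of the product below yields
$$(Z-Z_0)BB^*(Z-Z_0)^*=sZ\Delta Z_0^*+(sZ\Delta Z_0^*)^*.$$
By (3), the integrand of the norm in (5) is thus $2\operatorname{Re}\sum_{j\in\mathcal J}x_j\hat q_j^*(s\hat p_j)$. Since $p_j(0)=0$, the transform of $\dot p_j$ is $s\hat p_j$. Parseval's identity finishes the proof. ∎

The second lemma is an algebraic form of the reflection principle, in which two independent particles are exchanged when they first meet (cf. [7]).

**Lemma 2.** *Let $F$ be compartmental, let $D=\operatorname{diag}(\chi)$ with $0\le\chi_a\le1$, and let $F^*Q+QF+D=0$. Then every entry of $QF$ has modulus at most $1/2$.*

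*Proof:* Replacing $F$ by $F-\epsilon I$ and letting $\epsilon\to0$, we may assume that all column sums are at most $-\epsilon<0$. The antisymmetric matrix $N=F^*Q-QF$ satisfies $F^*N+NF=DF-F^*D$. For $a\ne b$ this reads
$$(F_{aa}+F_{bb})N_{ab}+\sum_{c\ne a,b}(F_{ca}N_{cb}+F_{cb}N_{ac})=\chi_aF_{ab}-\chi_bF_{ba}.$$
The coefficients in the sum are nonnegative, and their total is at most $|F_{aa}|+|F_{bb}|-F_{ab}-F_{ba}-2\epsilon$. At a pair maximising $|N_{ab}|$ we therefore have
$$(F_{ab}+F_{ba}+2\epsilon)|N_{ab}|\le F_{ab}+F_{ba}.$$
So the entries of $N$ are bounded by one in modulus. The claim follows because $2QF=-D-N$ and $N$ has zero diagonal. ∎

For a vector function $g$ and $\lambda>0$, define the octave norm
$$\|g\|_{[\lambda]}^2=\int_\lambda^{2\lambda}\|g(i\omega)\|^2\,\frac{d\omega}{\omega}.$$
Long cycles can produce high resonance peaks, but the third lemma bounds their effect over any octave.

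**Lemma 3.** *If $F$ is compartmental and $z$ is a real vector, then $\|s(sI-F)^{-1}z\|_{[\lambda]}\le\frac\pi2\|z\|_1$ for all $\lambda>0$.*

*Proof:* Take $D=I$ in Lemma 2. The autocorrelation of $e^{Ft}z$ at lag $\tau\ge0$ is $R(\tau)=z^*Qe^{F\tau}z$. Since $e^{F\tau}$ is an $\ell^1$ contraction, $|R'(\tau)|\le\|z\|_1^2/2$. With $g=s(sI-F)^{-1}z$ we get
$$\frac1\pi\int_0^\infty\|g(i\omega)\|^2\,\frac{1-\cos\omega\tau}{\omega^2}\,d\omega=R(0)-R(\tau)\le\frac\tau2\|z\|_1^2 .$$
Set $\tau=\pi/(2\lambda)$ and use $1-\cos u\ge2u/\pi$ on $[\pi/2,\pi]$. ∎

*Proof of Theorem 2:* Fix $j\in\mathcal J$ and define
$$h(s)=s(sI-A)^{-1}e_j,\qquad g_l(s)=s(sI-A_r)^{-1}\Pi e_l,\qquad\delta=g_j-Ch .$$

(i) *Splitting into octaves.* As $p_j$ vanishes at $0$ and $\infty$, we have $I_j=\int_0^\infty(q_j-p_j)^*\dot p_j\,dt$. The two factors have transforms $\delta/s$ and $Ch$. Parseval's identity for the sine transform involves only their imaginary parts. Combining it with the Fubini and Cauchy–Schwarz theorems gives
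$$I_j\le\frac2\pi\int_0^\infty\|\operatorname{Im}h(i\omega)\|\,\|\delta(i\omega)\|\frac{d\omega}\omega\le\frac2{\pi\ln2}\int_0^\infty\|\operatorname{Im}h\|_{[\lambda]}\|\delta\|_{[\lambda]}\frac{d\lambda}\lambda.\tag{7}$$

(ii) *Variation on the real axis.* Let $\tilde A$ be $A$ with row and column $j$ deleted, and let $a\ge0$ be column $j$ of $A$ without its diagonal entry. Then $h=h_jv$, where $v_j=1$ and the remaining entries of $v$ are $(sI-\tilde A)^{-1}a$. These entries are Laplace transforms of nonnegative functions. Hence $v(\lambda)$ is nonnegative and nonincreasing for $\lambda>0$. Also, $Ax\le0$ gives
$$|v_l(i\omega)|\le v_l(0)\le x_l/x_j.\tag{8}$$
Multiplying $(\lambda I-A)h(\lambda)=\lambda e_j$ by $\mathbf 1^*$, we find
$$c(\lambda):=\frac1{h_j(\lambda)}=\mathbf 1^*v(\lambda)+\frac{(-\mathbf 1^*A)\,v(\lambda)}\lambda .$$
Both terms are nonnegative and nonincreasing. Thus $c\ge\|v\|_1\ge1$ and $-c'\ge\|v'\|_1$. Differentiating $h=v/c$ gives
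$$\|h'(\lambda)\|_1\le-2c'(\lambda)/c(\lambda).\tag{9}$$

(iii) *The first factor in (7).* Let $z=h'(\lambda)=-A(\lambda I-A)^{-2}e_j$. The resolvent identity gives
$$h(s)=h(\lambda)+(s-\lambda)z-(s-\lambda)^2(sI-A)^{-1}z .$$
The vectors $h(\lambda)$ and $z$ are real. For $s=i\omega$ with $\lambda\le\omega\le2\lambda$ we have $|s-\lambda|^2/|s|\le5\lambda/2$. By Lemma 3 and (9),
$$\|\operatorname{Im}h\|_{[\lambda]}\le\Big(\sqrt{3/2}+\frac{5\pi}4\Big)\lambda\|z\|_1\le-11\,\lambda\,\frac{c'(\lambda)}{c(\lambda)}.\tag{10}$$

(iv) *The second factor in (7).* Lemma 3 bounds $\|h\|_{[\lambda]}$ and each $\|g_l\|_{[\lambda]}$ by $\pi/2$, so $\|\delta\|_{[\lambda]}\le\pi$. In addition, (3) and (4) give $\delta=\sum_{l\in\mathcal J}g_lh_l$. By Lemma 4 in Appendix A, $|h_j(i\omega)|\le\ell^3/(2c(\lambda))$ for $\lambda\le\omega\le2\lambda$. Using (8) to bound $h_l=h_jv_l$, we obtain
$$\|\delta\|_{[\lambda]}\le\pi\min\{1,\Lambda/c(\lambda)\},\qquad\Lambda=\frac{\ell^3m}{4x_j}\ge2.\tag{11}$$

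(v) *Summation.* Insert (10) and (11) in (7), and take $c$ as the variable of integration:
$$I_j\le\frac{22}{\ln2}\int_1^\infty\min\Big\{1,\frac\Lambda c\Big\}\frac{dc}c=\frac{22}{\ln2}(1+\ln\Lambda)\le32\ln\frac{\ell^3m}{x_j}.$$
Lemma 1 now gives the first inequality in (6). The second holds because the entropy of the distribution $(x_j/m)_{j\in\mathcal J}$ is at most $\ln d$. The third follows from $\ell,d\le n$. ∎

### B. The Error in the Mean Response

Lemma 2 also controls the macroscopic dynamics, and here no logarithm appears.

**Proposition 2.** *In an open conversion network, release a molecule with initial distribution $b$. Let $\tau=\sum_{l\in\mathcal J}(-A^{-1}b)_l$ be the expected total time it spends as an eliminated species. Then*
$$\int_0^\infty\|Ce^{At}b-e^{A_rt}\Pi b\|^2dt\le\tau,$$
*and the constant one cannot be reduced.*

*Proof:* Let $p=Ce^{At}b$, $q=e^{A_rt}\Pi b$ and $r=q-p$. The two forms of (4) give
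$$\hat r=\sum_{l\in\mathcal J}s\hat q_l\,\hat\mu_l=\sum_{l\in\mathcal J}s\hat p_l\,\hat\nu_l,\qquad\hat\mu=\Delta Zb,\quad\hat\nu=\Delta Z_0b .$$
The measure $\mu_l$ has density $(e^{At}b)_l$, and the nonzero block of $\hat\nu$ is $-A_{22}^{-1}(b_2+A_{21}\hat q)$. So both families of measures are nonnegative, and setting $s=0$ shows that each has total mass $\tau$.

Let $Q$ and $Q_r$ be given by Lemma 2 for $(F,D)=(A,C^*C)$ and $(A_r,I)$. Then
$$\int_0^\infty p^*r\,dt=\sum_l\int(e^{At}b)^*QAe_l\,\nu_l(dt),$$
$$\int_0^\infty q^*r\,dt=\sum_l\int q(t)^*(I+Q_rA_r)\Pi e_l\,\mu_l(dt).$$
Since $I+Q_rA_r=-(Q_rA_r)^*$, Lemma 2 bounds each expression by $\tau/2$ in modulus. Their difference is $\int_0^\infty\|r\|^2dt$.

For sharpness, send the molecule through $d$ eliminated species with exit rates $d/\tau$, and then into one retained species with exit rate $\epsilon$. For $t<\tau$ we have $p(t)\to0$ as $d\to\infty$ and $q(t)\to1$ as $\epsilon\to0$. ∎

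## V. Comparison with Unstructured Models

We return to the question in the introduction. Take the whole state as the output, and let
$$\mathcal E_{\rm opt}=\inf\|(sI-A)^{-1}B-\tilde C(sI-\tilde A)^{-1}\tilde B\|_{\mathbb H_2}^2,$$
where the infimum is over all stable realisations of order at most $k$. Elimination approximates $\eta$ by $(\xi,0)$, so its error in this sense is $\mathcal E+m$.

**Theorem 3.** *Let $\mathcal J$ consist of the $d$ rarest species.*

*(i) In the setting of Theorem 1, $\mathcal E+m\le(1+\kappa)\mathcal E_{\rm opt}$. For open conversion networks,*
$$\mathcal E+m\le\big(1+64\ln(\ell^3d)\big)\mathcal E_{\rm opt}\le(1+256\ln n)\,\mathcal E_{\rm opt}.$$

*(ii) There are absolute constants $c_1,c_2>0$ and unbranched irreversible pathways with arbitrarily large $n$ for which $\mathcal E\ge c_1m\ln n$ and $\mathcal E_{\rm opt}\le c_2m$.*

Hence the worst ratio over open conversion networks with at most $n$ species has order exactly $\log n$. The idea for (ii) is that a pulse spreads by about $\sqrt a$ over $a$ steps of a pathway. We place the rare species on a Cantor set of dimension $1/2$, so that the delay lost by eliminating them is comparable to this spread at every scale.

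*Proof:* (i) The orthogonal projector $R$ onto the complement of the range of $\tilde C$ has rank at least $d$. The error of the corresponding model is at least $\|R(sI-A)^{-1}B\|_{\mathbb H_2}^2=\operatorname{trace}(RX)\ge m$. This is the usual principal component bound (cf. [11]). Now apply Theorems 1 and 2.

(ii) Consider the pathway $\emptyset\to S_1\to\dots\to S_n\to\emptyset$ with unit inflow and rate constants $1/x_j$. Let $w_0$ drive the inflow, and let $w_l$ drive the reaction leaving $S_l$. With $\theta_j=(1+sx_j)^{-1}$, the transfer function from $\dot w_l$ to $\eta_j$ is
$$G^x_{jl}=\begin{cases}x_j\,\theta_1\cdots\theta_j,&l=0,\\ s\,x_lx_j\,\theta_l\cdots\theta_j,&1\le l<j,\\-x_j\theta_j,&l=j,\\0,&l>j.\end{cases}\tag{12}$$
Here $M$ and $B$ do not depend on $x$. By (3), elimination amounts to setting $x_j=0$ in (12) for $j\in\mathcal J$.

Define sequences recursively by
$$W_0=(\tfrac12),\qquad W_\nu=(\underbrace{1,\dots,1}_{4^\nu},\,W_{\nu-1},\,W_{\nu-1},\,\underbrace{1,\dots,1}_{4^\nu}).$$
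The sequence $W_\nu$ contains $2^\nu$ halves and $4^{\nu+1}-2^{\nu+2}$ ones. Take $x=W_L$ with $L\ge1$, and eliminate the halves. Then $m=2^{L-1}$ and $4^L\le n<4^{L+1}$.

For $1\le\nu\le L$ there are $2^{L-\nu}$ copies of $W_\nu$. In each copy, choose $l$ among the first $4^\nu$ positions and $j$ among the last $4^\nu$ positions. No pair $(j,l)$ is chosen twice. The corresponding entry of the error is
$$s(1+s)^{-a}\big[(1+s/2)^{-2^\nu}-1\big],\qquad a\le4^{\nu+1}.$$
Let $s=i\omega$ with $2^{-\nu-1}\le\omega\le2^{-\nu}$. Then $|1+s|^{-2a}\ge e^{-4}$. The angle $2^\nu\arctan(\omega/2)$ lies in $[\pi/16,1/2]$, so the bracket has modulus at least $\sin(\pi/16)$. The squared $\mathbb H_2$ norm of the entry is therefore at least $c_08^{-\nu}$, with $c_0>0$ absolute. Summing over the chosen pairs,
$$\mathcal E\ge c_0\sum_{\nu=1}^L2^{L-\nu}\,16^\nu\,8^{-\nu}=2c_0\,mL .$$
The upper bound on $\mathcal E_{\rm opt}$ is Lemma 5 in Appendix B. ∎

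## VI. Examples

### A. One Rare Species on Many Long Cycles

The pathways above have $\ell=2$, so the term $\ln d$ in (6) is necessary. We now show that some dependence on $\ell$ is also necessary: *the ratio $\mathcal E/m$ is unbounded over open conversion networks with $d=1$.*

Attach $K$ directed cycles to one eliminated species $S_j$. Cycle $\nu$ has $n_\nu$ further species and carries flux $f_\nu=\epsilon^\nu$. The species $S_j$ has inflow and outflow $\epsilon^{K+1}$. All concentrations equal one, so $m=1$. Put
$$\phi_\nu=(1+s/f_\nu)^{-n_\nu},\qquad\Psi=\epsilon^{K+1}+\sum_\nu f_\nu(1-\phi_\nu).$$
Solving along each cycle gives $Z_{jj}=1/(\Psi+s)$ and $(Z_0)_{jj}=1/\Psi$. The entry of $Z_0e_j$ at step $a$ of cycle $\nu$ is $(1+s/f_\nu)^{-a}/\Psi$. On the imaginary axis, $\|e_j^*ZB\|^2=2\operatorname{Re}Z_{jj}$. Using (4), (5) and a geometric sum, we obtain
$$\mathcal E=\sum_{\nu=1}^K\frac2\pi\int_0^\infty\frac{f_\nu^2(1-|\phi_\nu|^2)\operatorname{Re}\Psi}{|\Psi|^2\,|\Psi+i\omega|^2}\,d\omega .$$
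Rescale $\omega$ by $f_\nu$ in term $\nu$. Fatou's lemma gives $\liminf_{\epsilon\to0}\mathcal E\ge\sum_\nu\Gamma(n_1+\dots+n_{\nu-1},n_\nu)$, where
$$\Gamma(N,a)=\frac2\pi\int_0^\infty\frac{(1-|\phi|^2)\operatorname{Re}\psi}{|\psi|^2|\psi+i\omega|^2}\,d\omega,\qquad\phi=(1+i\omega)^{-a},\quad\psi=i\omega N+1-\phi .$$
Fix $N$, substitute $\omega=2\pi/a+(u-2\pi N)/a^2$, and let $a\to\infty$. For each real $u$,
$$a(1-|\phi|^2)\to4\pi^2,\qquad a\psi\to2\pi^2+iu,\qquad a\omega\to2\pi .$$
A second application of Fatou's lemma gives
$$\liminf_{a\to\infty}\Gamma(N,a)\ge\frac2\pi\int_{\mathbb R}\frac{8\pi^4\,du}{(4\pi^4+u^2)(4\pi^4+(u+2\pi)^2)}=\frac4{4\pi^2+1}>\frac1{11}.$$
This bound does not depend on $N$. Choosing $n_1,\dots,n_K$ in turn, and then $\epsilon$, we obtain $\mathcal E\ge K/11$.

### B. Gene Expression

Let an mRNA $S_2$ be produced and degraded at unit rates. Let it produce a protein by $S_2\to S_2+S_1$ at rate $\beta>1$, and let $S_1$ be degraded at unit rate. The steady state $x=(\beta,1)$ is not complex balanced, and
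$$A=\begin{pmatrix}-1&\beta\\0&-1\end{pmatrix},\qquad BB^*=\operatorname{diag}(2\beta,2).$$
Eliminating $S_2$ gives the error transfer function $-\beta s(s+1)^{-2}B_2$. Hence $\mathcal E=\beta^2/2$, although the mean and the stationary variance of $S_2$ both equal one.

The matrix $\operatorname{diag}(P_1,P_2)$ is a generalised controllability Gramian exactly when $P_2>1$ and $P_1\ge\beta+\beta^2P_2^2/(4(P_2-1))$. The minimiser of the trace therefore has $P_2\le2$. So even for this Metzler drift matrix, no rate-independent multiple of the discarded eigenvalue bounds the error. This is consistent with the poor performance of $\mathbb H_2$ balancing on the gene network in [15].

## VII. Conclusion

At a complex-balanced steady state without conservation laws, the error of the slow-scale LNA is controlled by the abundance of the eliminated species, whatever the rates. This gives an error bound for the $\mathbb H_2$ balancing of [15] on this class. For open conversion networks, deleting the rarest species is within a factor $O(\log n)$ of the best linear model of the whole state, and this order cannot be improved.

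We have not optimised the numerical constants or determined the sharp dependence on $\ell$ for fixed $d$. Our lower bounds use irreversible reactions, and we do not know whether the logarithm is needed under detailed balance. The fluctuation bounds concern a steady state, and an extension to the LNA along a transient would need further work.

## Appendix A: Technical Lemma for the Proof of Theorem 2

That short cycles confine the spectrum to a sector is classical (cf. [8]). We use the same idea for the numerical range.

**Lemma 4.** *In an open conversion network, for every $j$ and all $\omega\ge\lambda>0$,*
$$\big|[(i\omega I-A)^{-1}]_{jj}\big|\le\frac{\ell^3}4\,[(\lambda I-A)^{-1}]_{jj}.$$

*Proof:* We first find a positive diagonal matrix $D$ and a real matrix $L$ such that
$$[(sI-A)^{-1}]_{jj}=D_{jj}[(sD+L)^{-1}]_{jj},\tag{13}$$
with the numerical range of $L$ in the sector $|\arg z|\le\theta:=\pi/2-\pi/\ell$. Under detailed balance, take $D=X$ and $L=M$.

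Otherwise, restrict $A$ to the strongly connected component of $j$, which does not change the left side of (13). Let $\rho$ and $\sigma$ be positive right and left Perron vectors, with eigenvalue $-\alpha<0$. Then (13) holds with $D=\operatorname{diag}(\sigma_a\rho_a)$ and $L=-\operatorname{diag}(\sigma)A\operatorname{diag}(\rho)$.

The matrix $L-\alpha D$ has nonpositive off-diagonal entries and zero row and column sums. It is therefore a nonnegative combination of matrices $I-P_\gamma$, each supported on a directed cycle of length at most $\ell$. These matrices are normal, and their eigenvalues $1-e^{2\pi i\nu/|\gamma|}$ lie in the sector. So does the numerical range of $L$.

Now let $K=\lambda D+L$ and $\Sigma=(K+K^*)/2\succ0$. The matrix $\Sigma^{-1/2}K\Sigma^{-1/2}$ is the identity plus an antisymmetric matrix of norm at most $\tan\theta$. Its norm is thus at most $\sec\theta\le\ell/2$.

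Put $u=(i\omega D+L)^{-1}e_j$ and $v=K^{-1}e_j$. We have $\bar u_j=i\omega u^*Du+u^*Lu$, and the angle between the two terms is at most $\pi-\pi/\ell$. Hence
$$|u_j|\ge\sin\Big(\frac\pi{2\ell}\Big)\big(\omega u^*Du+|u^*Lu|\big)\ge\frac1\ell\,u^*\Sigma u .$$
Since $v_j=v^*\Sigma v$ and $u_j=(Kv)^*u$, it follows that
$$|u_j|^2\le\frac{\ell^2}4\,v_j\,u^*\Sigma u\le\frac{\ell^3}4\,v_j|u_j| .$$
Together with (13), this proves the claim. ∎

## Appendix B: An Accurate Model of the Pathway

**Lemma 5.** *For the pathway with $x=W_L$ and $k=n-2^L$, we have $\mathcal E_{\rm opt}=O(m)$, with an absolute constant.*

*Proof:* The halves in $x$ occur in $m$ disjoint triples $(1,\frac12,\frac12)$. Form $x'$ by replacing each triple with $(2,0,0)$. Then $G^{x'}$, defined by (12), is the reduced model of a pathway, so it is stable and of order $k$. We bound the squared $\mathbb H_2$ norm of $G^x-G^{x'}$ entry by entry.

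Call a position *special* if it belongs to a triple, and *ordinary* otherwise. By Proposition 1, each row of either transfer matrix has squared norm at most $2$. The special rows therefore contribute $O(m)$, and any single entry contributes $O(1)$.

An interval of $a$ positions contains at least $\lfloor a/4\rfloor$ ordinary ones. Each of these gives a factor $(1+s)^{-1}$ in (12), and all other factors $\theta_j$ have modulus at most one on the imaginary axis. For $a\ge16$ and $\nu\in\{0,1,3\}$, the beta integral gives
$$\int_0^\infty\omega^{2\nu}(1+\omega^2)^{-\lfloor a/4\rfloor}d\omega=O(a^{-\nu-1/2}).\tag{14}$$
Intervals with $a<16$ are covered by the bound for single entries. By (14) with $\nu=0$, column $0$ contributes $O(\sqrt n)=O(m)$. By (14) with $\nu=1$, each of the $3m$ special columns contributes $O(\sum_aa^{-3/2})=O(1)$.

It remains to consider ordinary positions $l\le j$. Suppose that the interval $[l,j]$ has length $a$ and contains $u$ triples. If $u=0$, the two entries agree. Otherwise each triple gives the factor $\zeta=(1+s)^{-1}(1+s/2)^{-2}$ in $G^x$ and the factor $\zeta'=(1+2s)^{-1}$ in $G^{x'}$.

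These factors agree to first order at $s=0$ and are bounded by one on the imaginary axis. Hence $|\zeta^u-\zeta'^u|=O(u\omega^2)$ for all $\omega$. By (14) with $\nu=3$, the entry contributes $O(u^2a^{-7/2})=O(ua^{-5/2})$. Each triple lies in at most $a$ intervals of length $a$, so these entries contribute $O(m\sum_aa^{-3/2})=O(m)$ in total. ∎

## References

[1] D. F. Anderson, G. Craciun, and T. G. Kurtz. Product-form stationary distributions for deficiency zero chemical reaction networks. *Bull. Math. Biol.*, 72:1947–1970, 2010.

[2] E. Y. Bobrovnikova and S. A. Vavasis. A norm bound for projections with complex weights. *Linear Algebra Appl.*, 307:69–75, 2000.

[3] J. Eilertsen and W. Stroberg. Timescale disparity and the reduction of the chemical master equation: A geometric approach via the linear noise approximation. arXiv:2608.00154, 2026.

[4] N. Herath and D. Del Vecchio. Model order reduction for Linear Noise Approximation using time-scale separation. arXiv:1604.05378, 2016.

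[5] F. Horn and R. Jackson. General mass action kinetics. *Arch. Ration. Mech. Anal.*, 47:81–116, 1972.

[6] H.-W. Kang and T. G. Kurtz. Separation of time-scales and model reduction for stochastic reaction networks. *Ann. Appl. Probab.*, 23:529–583, 2013.

[7] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9:1141–1164, 1959.

[8] R. B. Kellogg and A. B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.*, 20:179–187, 1978.

[9] F. Legoll, T. Lelièvre, and U. Sharma. Effective dynamics for non-reversible stochastic differential equations: a quantitative study. arXiv:1809.10498, 2018.

[10] Y. Liu and B. D. O. Anderson. Singular perturbation approximation of balanced systems. *Int. J. Control*, 50:1379–1405, 1989.

[11] B. Moore. Principal component analysis in linear systems: Controllability, observability, and model reduction. *IEEE Trans. Autom. Control*, 26:17–32, 1981.

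[12] M. A. Prawira Negara, A. M. Burohman, and B. Jayawardhana. Kron-based model-order reduction of open mass-action kinetics chemical reaction networks. arXiv:2203.16135, 2022.

[13] M. Redmann and M. A. Freitag. Balanced truncation and singular perturbation approximation model order reduction for stochastically controlled linear systems. arXiv:1611.05494, 2016.

[14] H. Sandberg and R. M. Murray. Model reduction of interconnected linear systems. *Optim. Control Appl. Methods*, 30:225–245, 2009.

[15] A. Sootla and J. Anderson. Structured projection-based model reduction with application to stochastic biochemical networks. arXiv:1510.05784, 2015.

[16] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[17] P. Thomas, R. Grima, and A. V. Straube. Rigorous elimination of fast stochastic variables from the linear noise approximation using projection operators. *Phys. Rev. E*, 86:041110, 2012.
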